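# On the smallest maximal deviation attainable by a choice of the smoothing parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the smoothing parameter of a kernel density estimate balances bias and random error, the normalized maximal deviation has a double exponential limit. We determine how far this limit can be improved if the parameter may depend on the sample. The kernel is even, Lipschitz, compactly supported and of order $p$. The density is positive near the unit cube of $\mathbb R^d$, its leading bias term is not identically zero, and its derivatives of order $p$ have modulus of continuity $O(\log^{-\gamma}(1/\delta))$ with $\gamma>1$.

We find the joint limit law of the smallest maximal deviation and of the parameter attaining it. The law is explicit when a certain constant of the kernel is at least 1; for the Epanechnikov kernel this constant equals 1 in every dimension. The main result is a sharp threshold. If $\gamma>1+p/d$, one data-driven rule attains the new law. If $\gamma\le 1+p/d$, no rule improves on the double exponential law in the minimax sense.

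*Mathematics Subject Classification.* Primary 62G07; Secondary 62G20, 60G70.

*Key words and phrases.* Kernel estimation, smoothing parameter, maximal deviation, minimax lower bound, max-stable process.

## 1 Introduction and Main Results

Let $y_1,y_2,\dots$ be independent observations from a density $f$ on $\mathbb R^d$, let $I^d=[0,1]^d$, and let

$$f_{n,h}(x)=(nh^d)^{-1}\sum_{i=1}^nK\big((x-y_i)/h\big).$$

We fix an even integer $p\ge2$ and use the following conditions.

**K**: $K$ is even, Lipschitz and compactly supported, and $\int K=1$. Its moments of orders $1,\dots,p-1$ vanish, and some moment of order $p$ does not.

**D**$_\gamma$: on a closed cube $U$ whose interior contains $I^d$, the density $f$ is positive and of class $C^p$, and for some $L$

$$|D^\nu f(x)-D^\nu f(y)|\le L\big(\log(1/|x-y|)\big)^{-\gamma},\qquad|\nu|=p,\quad 0<|x-y|\le1/2 .$$

**G**: $G_0=\max_{I^d}|G|>0$, where

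$$G(x)=\frac1{\sqrt{f(x)}}\sum_{|\nu|=p}\frac{D^\nu f(x)}{\nu!}\int y^\nu K(y)\,dy. \tag{1}$$

Denote by $\mathcal F_\gamma$ the set of densities satisfying **D**$_\gamma$ and **G**. A Hölder condition on the derivatives of order $p$ gives the required modulus for every $\gamma$. We study the maximal deviation as a function of the smoothing parameter:

$$D_n(h)=\max_{x\in I^d}\frac{|f_{n,h}(x)-f(x)|}{\sqrt{f(x)}},\qquad h\in H_n=[n^{-1/d},\,1/\log n]. \tag{2}$$

For nonrandom $h$ and negligible bias, the limit law $\exp(-e^{-z})$ goes back to Bickel and Rosenblatt (1973). Konakov and Piterbarg (1994) obtained it for optimally chosen $h$, when the bias acts as a non-negligible trend. Konakov (1994), extending Hall (1991), showed under regularity conditions on a Laplace integral of $G$ that the convergence has exact order $1/\log n$. These results describe the best nonrandom choice of $h$. Our question concerns the limit law itself rather than the speed of convergence: how much smaller can the maximal deviation be made by letting $h$ depend on the sample?

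First order results, such as those of Stute (1982) and Einmahl and Mason (2005), cannot answer this, because the possible gain has relative size $1/\log n$. The approximations of Chernozhukov, Chetverikov and Kato (2014) allow a random $h$, but they treat a maximum over $h$, whereas we need a minimum over $h$ of a maximum over $x$. The closest work known to us concerns integrated squared error. There Hall and Marron (1987a, 1987b) found the limit law of the parameter that is best for the given sample and showed that its fluctuations cannot be fully recovered from the data; see also Hall and Johnstone (1992). For the maximal deviation we show that, in the minimax sense, either the whole gain can be recovered or none of it.

Put $\sigma^2=\int K^2$ and

$$u_n=\Big(\frac{2d\log n}{2p+d}\Big)^{1/2},\qquad h_n=\Big(\frac{d\sigma u_n}{2pG_0\sqrt n}\Big)^{2/(2p+d)},\qquad\lambda_n=\frac{\sqrt{nh_n^d}\,h_n^p}{\sigma}=\frac{d\,u_n}{2pG_0}. \tag{3}$$

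The sequence $h_n$ is weakly optimal in the sense of Konakov and Piterbarg. The kernel enters through

$$\Sigma=\sigma^{-2}\!\int\nabla K\,\nabla K^{\top},\qquad\Lambda=\sigma^{-2}\!\int\Big(\frac d2K+y\cdot\nabla K\Big)^2dy,\qquad\kappa=\frac{d(2p+d)}{4\Lambda}, \tag{4}$$

and $C_K=(2\pi)^{-d/2}(\det\Sigma)^{1/2}$. Condition **K** implies that $\Sigma$ is positive definite and $\Lambda>0$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $b_n>\lambda_nG_0$ be the root of

$$C_Kh_n^{-d}u_n^{d-1}\int_{I^d}\varphi\big(b_n-\lambda_n|G(x)|\big)\,dx=1. \tag{5}$$

It exists and is unique for large $n$ (Lemma 2). We impose no regularity on the integral in (5). Set

$$S_n(h)=u_n\big(\sigma^{-1}\sqrt{nh_n^d}\,D_n(h)-b_n\big),\qquad t_n(h)=u_n\sqrt\Lambda\,\log(h/h_n),$$

and define $Z_n$ by $Z_n(t_n(h))=S_n(h)$. The normalization of $D_n(h)$ is the same for all $h$. Let $h_n^*$ be the smallest minimizer of $D_n$ on $H_n$.

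**Definition 1.** Let $\{(\zeta_i,N_i)\}$ be a Poisson process on $\mathbb R^2$ with intensity $e^{-\zeta}\varphi(N)\,d\zeta\,dN$. The *limit deviation curve* is

$$Z(t)=\max_i\Big(\zeta_i+N_it-\frac{t^2}2\Big)+\frac{\kappa t^2}2,\qquad t\in\mathbb R. \tag{6}$$

We write $W$ for its minimum and $\tau$ for the almost surely unique point where it is attained (Lemma 5).

**Theorem 1.** *Let **K** hold and $f\in\mathcal F_\gamma$, $\gamma>1$. Then $Z_n\Rightarrow Z$ in $C[-M,M]$ for every $M$, and*

$$\big(t_n(h_n^*),\,S_n(h_n^*)\big)\Rightarrow(\tau,W).$$

*Moreover, for every $z$,*

$$\lim_{n\to\infty}\ \sup_{h\in H_n}P(S_n(h)\le z)=\lim_{n\to\infty}P(S_n(h_n)\le z)=\exp(-e^{-z})<P(W\le z). \tag{7}$$

Thus $W$ is an asymptotic lower bound for every choice of $h\in H_n$, even one that uses $f$.

**Theorem 2.** *If $\kappa\ge1$, then*

$$(\tau,W)\overset{d}{=}\Big(\frac N\kappa,\ \frac{N^2}{2\kappa}-\log(\mathcal E_1+\beta\,\mathcal E_2)\Big), \tag{8}$$

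*where $N$ is standard normal, $\mathcal E_1,\mathcal E_2$ are standard exponential, $\beta$ is Bernoulli with mean $1/\kappa$, and the four variables are independent. If $\kappa<1$, then $\kappa\tau$ is not standard normal.*

For $\kappa\ge1$, therefore, $\sqrt{\log n}\,(h_n^*/h_n-1)$ is asymptotically normal, and the mean of $W$ lies $1/(2\kappa)$ below the mean of the double exponential law. We have no closed form for $\kappa<1$.

**Example.** Let $p=2$ and let $K$ be proportional to $(1-|y|^2)_+^r$, $r\ge1$. Beta integrals give

$$\kappa=\frac{(d+4)(2r-1)}{4r+d}.$$

So (8) applies to all these kernels. The Epanechnikov kernel, $r=1$, has $\kappa=1$ for every $d$, and then $W\overset d=N^2/2-\log(\mathcal E_1+\mathcal E_2)$.

**Definition 2.** A *selector* is a sequence $\hat h=(\hat h_n)$ of measurable functions of $y_1,\dots,y_n$ with values in $H_n$.

Here is the selector we shall use. Let $J$ be an even, Lipschitz, compactly supported kernel with $\int J=1$ and vanishing moments of orders $1,\dots,p$. Let $\tilde f_{n,g}$ be the estimate with kernel $J$ and parameter $g$. Take the smallest minimizer over $H_n$ of

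$$\hat D_n(h)=\max_{I^d}\frac{|f_{n,h}-\tilde f_{n,g_n}|}{(\tilde f_{n,g_n}\vee n^{-1})^{1/2}},\qquad g_n=\Big(\frac{\log n}n\Big)^{1/(2p+d)}(\log n)^{1/d}\log\log n. \tag{9}$$

Our main result is the following. In it, $S_n$ is normalized according to the true density $f$.

**Theorem 3.** *Let **K** hold, $\gamma>1$ and $z\in\mathbb R$. Then*

$$\sup_{\hat h}\ \inf_{f\in\mathcal F_\gamma}\ \liminf_{n\to\infty}P_f\big(S_n(\hat h_n)\le z\big)=\begin{cases}\exp(-e^{-z}),&\gamma\le1+p/d,\\[2pt] P(W\le z),&\gamma>1+p/d,\end{cases} \tag{10}$$

*where the supremum is over all selectors. If $\gamma>1+p/d$, the selector (9) satisfies, for every $f\in\mathcal F_\gamma$,*

$$S_n(\hat h_n)-S_n(h_n^*)\to0,\qquad\sqrt{\log n}\,(\hat h_n/h_n^*-1)\to0$$

*in probability. If $\gamma\le1+p/d$, no selector has either of these two properties for all $f\in\mathcal F_\gamma$.*

**Remark.** Several ingredients are borrowed. The maximum in (6) is the stationary max-stable process of Smith (1990); see Kabluchko, Schlather and de Haan (2009). For $\kappa=1$ the variable $-W$ is, up to a shift, the height at one point of the parabolic festoon studied by Calka and Yukich (2015). Lemma 3 is a functional version of the double sum method (Piterbarg (1996)), and Lemma 1 is a crude substitute for the approximation of Rio (1994). The rule (9) adapts the double kernel method of Devroye (1989). Priors built from independent bumps are a standard tool for lower bounds. Here they serve to conceal the heights of the peaks of the random error while leaving the bias asymptotically unchanged.

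## 2 Auxiliary lemmas

Write $u=u_n$, $\lambda=\lambda_n$, $T=1/h_n$, $\Psi=1-\Phi$ and $s_t=t/(u\sqrt\Lambda)$. By (3),

$$d\log T=u^2/2+O(\log u).$$

The abbreviation "whp" means with probability tending to one. The positive constants $c,C$ may change from line to line.

The lower bound needs a slightly more general setting. In this section and in the proof of Theorem 1, the quantities $G,h_n,b_n$ are computed from a fixed $f_0\in\mathcal F_\gamma$, $\gamma>1$. The density $f$ which generates the sample and appears in (2) may depend on $n$, subject to

$$\|f-f_0\|_{C^p(U)}=o(u^{-2}). \tag{11}$$

For a Lipschitz function $\psi$ with compact support put $\psi_{x,h}(y)=h^{-d/2}\psi((y-x)/h)$. We use two standard bounds. First, Bernstein's inequality on a net of polynomial cardinality shows that, for $m\le n$, with probability at least $1-1/n$,

$$\Big|\sum_{i\le m}\Big(\psi_{x,h}(y_i)-\int\psi_{x,h}f\Big)\Big|\le C\big(u\sqrt m+u^2h^{-d/2}\big)\quad\text{for all }x\in I^d,\ h\in H_n. \tag{12}$$

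Second, let $\xi$ be a centered Gaussian field on a set of diameter at most $n^C$ in a fixed Euclidean space. Suppose it is $n^C$-Lipschitz in $L^2$ and has standard deviations at most $\delta$, where $\delta\ge1/n$. The inequalities of Dudley and Borell give

$$\sup|\xi|\le C\delta u\quad\text{whp}. \tag{13}$$

Let $n'=n+n^{2/3}$. Let $n^*$ be an independent Poisson variable with mean $n'$, and let $\Pi=\sum_{i\le n^*}\delta_{y_i}$. Put

$$\alpha_n(\psi)=n^{-1/2}\sum_{i\le n}\Big(\psi(y_i)-\int\psi f\Big),\qquad\alpha_n'(\psi)=n'^{-1/2}\Big(\int\psi\,d\Pi-n'\!\int\psi f\Big).$$

**Lemma 1.** *For each $n$ one can construct a Gaussian white noise $B$ on $\mathbb R^d$ such that, for every fixed Lipschitz $\psi$ with compact support, whp*

$$|\alpha_n(\psi_{x,h})-\alpha'_n(\psi_{x,h})|+|\alpha_n'(\psi_{x,h})-\sqrt{f(x)}\,B(\psi_{x,h})|\le n^{-c}$$

*for all $x\in I^d$ and $u^{-4}\le h/h_n\le u^4$.*

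**Proof.** Whp $|n^*-n'|\le\sqrt n\log n$, and then $0\le n^*-n\le2n^{2/3}$. Apply (12) to the first $n$ observations and, given $n^*$, to the remaining ones. The first difference is then at most

$$C\big(n^{-1/6}+(nh^d)^{-1/2}+h^{d/2}\big)\log n .$$

For the second, divide $U$ into equal cubes $Q$ with side of order $n^{-c_1}h_n$, where $c_1>0$ is small. There are at most $n$ of them. By the theorem of Komlós, Major and Tusnády (1976), a Poisson variable with mean $m\le2n$ can be coupled with a standard normal $\xi$ so that it differs from $m+\sqrt m\,\xi$ by at most $C\log n$, except with probability $n^{-2}$. Couple the counts $\Pi(Q)$ independently in this way, and choose $B$ with $B(1_Q)=|Q|^{1/2}\xi_Q$.

On each $Q$, let $\bar\psi$ be the value of $\psi_{x,h}$ at the center and $\bar f$ the average of $f$. Whp

$$|\alpha'_n(\bar\psi)-B(\bar\psi\bar f^{1/2})|\le C(n^{c_1}h/h_n)^d(nh^d)^{-1/2}\log n\le n^{-c}.$$

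The functions $\psi_{x,h}-\bar\psi$ and $\sqrt{f(x)}\,\psi_{x,h}-\bar\psi\bar f^{1/2}$ are bounded by $n^{-c}h^{-d/2}$ and supported in a ball of radius $Ch$. Apply Bernstein's inequality for Poisson integrals, on a polynomial net, to the first function, and (13) to the second. ∎

Define the Gaussian field

$$X(x,s)=\sigma^{-1}B(K_{h_nx,\,h_ne^s}),\qquad x\in\mathbb R^d,\ s\in\mathbb R .$$

It has unit variance, and its law does not depend on $n$. It is homogeneous in $x$, and $X(e^{s_0}x,s_0+s)$ has the same law as a field as $X(x,s)$. Its range of dependence at scale $s$ is $O(e^s)$.

Taylor's formula, **D**$_\gamma$ and (11) give, uniformly on $I^d\times H_n$,

$$Ef_{n,h}(x)-f(x)=\sqrt{f(x)}\,h^p\Big(G(x)+O\big(\log^{-\gamma}(1/h)\big)+o(u^{-2})\Big). \tag{14}$$

Put $\mu(x)=\lambda G(h_nx)$. By Lemma 1 and (14), uniformly in $|s|\le4\log u$,

$$S_n(h_ne^s)=u\Big(\max_{x\in[0,T]^d}\big|e^{-ds/2}X(x,s)+e^{ps}\mu(x)\big|-b_n\Big)+(1+e^{ps})\,o_P(1). \tag{15}$$

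Divide $[0,T]^d$ into *cells* $\Delta_j=x_j+[0,\ell]^d$, where $T/\ell$ is an integer, $\ell\to\infty$ and $\ell=O(u^3)$. The oscillation of $\mu$ on a cell is $O(u^{1-2\gamma})=o(1/u)$. Put

$$v_j=b_n-|\mu(x_j)|,\qquad\varsigma_j=\operatorname{sign}\mu(x_j),\qquad\pi_j=C_K\ell^du^{d-1}\varphi(v_j),\qquad\varepsilon_n=(\log u)^{-1/4}.$$

Call a cell *active* if $v_j\le u+\varepsilon_n$. From now on $j$ runs over the active cells.

**Lemma 2.** *Let $\vartheta=2/(1+\gamma)<1$. For large $n$ the root of (5) exists, is unique, and equals $\lambda G_0+u+O(u^{\vartheta-1})$. Further, $v_j=u+o(1)$ uniformly, $\sum_j\pi_j\to1$ and $\max_j\pi_j\to0$. Finally, uniformly in $j$, $x\in\Delta_j$ and $|t|\le2\sqrt u$, with $s=s_t$,*

$$u\Big(\varsigma_j\big[e^{-ds/2}X(x,s)+e^{ps}\mu(x)\big]-b_n\Big)=ue^{-ds/2}\big(\varsigma_jX(x,s)-w_j(t)\big)+o(1), \tag{16}$$

*where the nonrandom levels $w_j(t)$ satisfy*

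$$u\big(v_j-w_j(t)\big)=\kappa t^2/2+o(|t|+t^2). \tag{17}$$

**Proof.** Choose a cube $I^*\subset I^d$ of side $\exp(-u^\vartheta)$ containing a maximum point of $|G|$. On it, $\lambda(G_0-|G|)=O(u^{1-\vartheta\gamma})=O(u^{\vartheta-1})$.

Evaluate the left side of (5) at $b=\lambda G_0+u+y$, $|y|\le1$. Its logarithm lies between $-uy-Cu^\vartheta$ and $-uy+C\log u$; the lower bound comes from $I^*$. Since the left side is strictly decreasing for $b\ge\lambda G_0$, the first assertion follows, and so does $v_j=u+o(1)$.

The inactive cells contribute at most $\exp(-u\varepsilon_n+O(\log u))\to0$ to (5). An active cell contributes $\pi_j(1+o(1))$, and $\pi_j\le e^{-cu^2}$.

Relation (16) holds with $w_j(t)=e^{ds/2}b_n-e^{(p+d/2)s}|\mu(x_j)|$. Here

$$b_n=\frac{(2p+d)u}{2p}+o(1),\qquad|\mu(x_j)|=\frac{du}{2p}+o(1).$$

So at $s=0$ the first derivative of $w_j$ in $s$ is $o(1)$, and the second is $-d(2p+d)u/4+o(1)=-\kappa\Lambda u+o(1)$. The third derivative is $O(u)$, and $s\to0$ uniformly. This gives (17). ∎

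In the next lemma $M>0$ and $z$ are fixed, and $v$ is any sequence with $v/u\to1$. For $\mathbf k\in\mathbb Z^d$ put

$$Y(x,t)=u\big(X(x,s_t)-v\big),\qquad Q_{\mathbf k}=u^{-1}(\mathbf k+I^d),\qquad Y_{\mathbf k}^*=\max_{Q_{\mathbf k}\times[-M,M]}Y .$$

We call $Q_{\mathbf k}$ *high* if $Y^*_{\mathbf k}>z$. Distances between indices are measured in the maximum norm.

**Lemma 3.** *The following hold with constants depending only on $K,M,z$.*

*(a) $P(Y_0^*>z)\le C\Psi(v)$, and for large fixed $R$,*

$$\sum_{R<|\mathbf k|\le u^5}P(Y_0^*>z,\,Y^*_{\mathbf k}>z)\le\big(Ce^{-cR^2}+o(1)\big)\Psi(v).$$

*(b) Let $\chi$ be centered and jointly Gaussian with $X$, with $\operatorname{Var}\chi\le\delta^2\le1$. Suppose $\rho=\operatorname{Cov}(\chi,X(0,0))$ satisfies $|u\rho|\le2$. Then for fixed $\varepsilon>0$,*

$$P\big(Y_0^*+|\chi|>z,\ |\chi-u\rho|\ge\varepsilon\big)\le\big(C\delta/\varepsilon+o(1)\big)\Psi(v).$$

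*(c) Let $\Delta$ be a cube whose side is at least $1$ and $O(u^3)$. Let $F$ be bounded and continuous on $C[-M,M]$, with $F(q)=F(q\vee z)$, and $F(q)=0$ when $q\le z$. Then*

$$EF\big(\max_{x\in\Delta}Y(x,\cdot)\big)=C_K|\Delta|u^{d-1}\varphi(v)\Big(\iint F\big(t\mapsto\zeta+Nt-t^2/2\big)e^{-\zeta}\varphi(N)\,d\zeta\,dN+o(1)\Big).$$

Since the sequences $v,\chi,\Delta$ are arbitrary, these estimates are uniform over the families to which we apply them.

**Proof.** *Step one: local structure.* The map $(x,s)\mapsto\sigma^{-1}K_{x,e^s}$ into the unit sphere of $L^2$ is continuously differentiable. Its derivatives at the origin are $-\nabla K/\sigma$, which is odd, and $-(\frac d2K+y\cdot\nabla K)/\sigma$, which is even. Their Gram matrix is therefore $\operatorname{diag}(\Sigma,\Lambda)$.

Write $\xi=X(0,0)$ and $X=r\xi+X^\perp$, where $X^\perp$ is independent of $\xi$. On compact sets of $(y,t)$,

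$$u^2\big(1-r(y/u,s_t)\big)\to\tfrac12(y^\top\Sigma y+t^2),\qquad uX^\perp(y/u,s_t)\Rightarrow y\cdot N'+tN, \tag{18}$$

with independent $N'\sim\mathcal N(0,\Sigma)$ and $N\sim\mathcal N(0,1)$. The field $uX^\perp(y/u,s_t)$ vanishes at the origin and is uniformly Lipschitz in $L^2$. Hence the convergence holds in the space of continuous functions, and $\Theta=\max_{Q_0\times[-M,M]}|uX^\perp(x,s_t)|$ satisfies $P(\Theta>y)\le Ce^{-cy^2}$.

*Step two: proof of (a).* On $Q_0\times[-M,M]$ we have $X(x,s_t)\le\xi^++\Theta/u$. Also $\Psi(w-y)\le\Psi(w)e^{(w+1)y}$ for $w,y\ge0$. So for $w\asymp u$,

$$P(\max X>w)\le E\Psi(w-\Theta/u)+P(\Theta>uw)\le C\Psi(w). \tag{19}$$

This proves the first bound. The argument applies to any Gaussian field of unit variance which is Lipschitz in $L^2$ on a box of diameter $O(1/u)$.

Since $K$ has compact support, $|r(x,0)|<1$ for $x\ne0$, and $r(x,0)=0$ for large $x$. Let $m=\min(|\mathbf k|^2/u^2,1)$. For $|\mathbf k|>R$, the correlations between values of $X$ in the boxes over $Q_0$ and $Q_{\mathbf k}$ thus lie in $[-1+c,\,1-cm]$. If both cubes are high, the standardized sum of two such values exceeds $(v+z/u)(1+cm)$ somewhere on the product of the boxes. By (19) this has probability at most $C\Psi(v)e^{-cu^2m}$. Summation over $\mathbf k$ proves (a).

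*Step three: proof of (b).* Write $\chi=\rho\xi+\chi^\perp$ and $\Theta'=\Theta+|\chi^\perp|$. The events $\{\xi<-2u\}$, $\{\xi>v+1\}$ and $\{\Theta'>u^{3/2}\}$ have probability $o(\Psi(v))$. Outside them, the event in (b) implies $\xi>v-(\Theta'+C)/u$. Then $\xi/u\to1$ uniformly, and so $|\chi^\perp|>\varepsilon/2$.

As in (19), the probability is at most $C\Psi(v)E[e^{2\Theta'};|\chi^\perp|>\varepsilon/2]$. The inequalities of Cauchy–Schwarz and Chebyshev give (b).

*Step four: proof of (c).* Call $\mathbf k$ a *leader* if $Q_{\mathbf k}$ is high and no lexicographically smaller index within distance $R$ has a high cube. Let $F_{\mathbf k}$ be the value of $F$ at the maximum of $Y(x,\cdot)$ over all cubes with index within distance $R$ of $\mathbf k$. Then

$$F\big(\max_\Delta Y\big)=\sum_{Q_{\mathbf k}\subset\Delta}F_{\mathbf k}\,1\{\mathbf k\text{ is a leader}\},$$

unless there is a high cube within $2R/u$ of $\partial\Delta$, or a pair of high cubes in $\Delta$ with indices more than $R$ apart. Distinct leaders form such a pair. So the two sides always differ by at most $3\|F\|_\infty$ times the number of these exceptional cubes and pairs. By (a), the mean of that number is at most $(Ce^{-cR^2}+o(1))|\Delta|u^d\Psi(v)$.

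By homogeneity it remains to evaluate $E[F_0;\,0\text{ is a leader}]$. Condition on $\xi=v+\zeta_0/u$. The density of $\zeta_0$ is $u^{-1}\varphi(v)(e^{-\zeta_0}+o(1))$. By (18), $Y(y/u,t)$ converges conditionally to

$$\zeta-\tfrac12(y-y^*)^\top\Sigma(y-y^*)+Nt-t^2/2,\qquad y^*=\Sigma^{-1}N',\quad\zeta=\zeta_0+\tfrac12y^{*\top}\Sigma y^* .$$

For almost every $\zeta_0$, the indicator of being a leader is almost surely continuous at this limit. The part $\xi<0$ is negligible, as in (19). On the rest, the integrand divided by $u^{-1}\varphi(v)\|F\|_\infty$ is dominated by $e^{-\zeta_0/2}$ for $\zeta_0\ge0$, and by $e^{2|\zeta_0|}P(\Theta>z+|\zeta_0|)$ for $\zeta_0<0$. We may therefore pass to the limit. In the new variables the limiting measure is

$$C_Ke^{-\zeta}\varphi(N)\,d\zeta\,dN\,dy^* .$$

Fix $(\zeta,N)$ with $\max_{|t|\le M}(\zeta+Nt-t^2/2)>z$. In the limit, the high cubes are the unit cubes meeting a fixed open ellipsoid centered at $y^*$. When $R$ is large, exactly one integer translate of $y^*$ makes $0$ a leader, and then $F_0=F(t\mapsto\zeta+Nt-t^2/2)$. The integral over $y^*$ thus equals this value. Now let $R\to\infty$. Dominated convergence applies, because $\{Y_0^*>z\}$ has finite limiting measure by (a). ∎

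Until further notice take $\ell\sim u^3$. Let $\Delta_j'$ be the cube concentric with $\Delta_j$ of side $\ell(1-1/\log\ell)$.

**Lemma 4.** *Whp $S_n(h)\ge cu$ for all $h\in H_n$ with $|t_n(h)|\ge\sqrt u$. Moreover, for all $z$ and $\varepsilon>0$ there is $M$, depending only on $K,z,\varepsilon$, such that*

$$\limsup_{n\to\infty}P\Big(\min_{|t_n(h)|\ge M}S_n(h)\le z\Big)\le\varepsilon .$$

**Proof.** We treat four ranges of $h$.

*The range $h\ge u^4h_n$.* By (12) and (14), whp $\sigma^{-1}\sqrt{nh_n^d}\,D_n(h)\ge cu^{4p+1}-Cu$. This is much larger than $b_n$.

*The range $h\le u^{-4}h_n$.* Replace the number of observations by a Poisson variable with mean $n$, keeping the divisor $nh^d\ge1$. Then $\sqrt{nh^d}(f_{n,h}(x)-f(x))$ has variance of order one and bounded fourth central moment. By the Paley–Zygmund inequality, its modulus exceeds $c$ with probability at least $c$. There are $ch^{-d}\ge n^c$ points of $I^d$ at which these variables are independent. Hence $D_n(h)\ge c(nh^d)^{-1/2}$, except with probability $\exp(-n^c)$.

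Conditioning on there being exactly $n$ observations costs a factor $C\sqrt n$, and a polynomial net makes the bound uniform in $h$. So whp $\sqrt{nh_n^d}\,D_n(h)\ge cu^{2d}$, which again is much larger than $b_n$.

*The range $h=h_ne^s$, $(u\Lambda)^{-1/2}\le|s|\le4\log u$.* On the cube $TI^*$ the trend has a constant sign $\varsigma$, and $|\mu|=du/(2p)+o(1)$. For each $s$ this cube contains $\exp(u^2/2-O(u^\vartheta))$ points at which the values $X(x,s)$ are independent. Therefore

$$P\Big(\max_{TI^*}\varsigma X(\cdot,s)\le u-\varepsilon_n\Big)\le\exp(-e^{u\varepsilon_n/2}).$$

Use this on a net in $s$ of mesh $u^{-2}$, and bound the increments by (13). Let $q(s)=e^{-ds/2}+\frac d{2p}e^{ps}$. From (15), whp and uniformly in $s$,

$$S_n(h_ne^s)\ge u^2\big[(1-o(1/u))\,q(s)-q(0)\big].$$

Since $q(s)-q(0)\ge cs^2\ge c/u$, the first assertion follows.

*The range $M\le|t_n(h)|\le\sqrt u$.* Let $M$ be a large integer. For an integer $i$ with $M\le|i|\le\sqrt u$, put $v_{ij}=v_j-\kappa i^2/(4u)$ and

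$$\mathcal C_{ij}=\Big\{\min_{|t-i|\le1}\ \max_{x\in\Delta_j'}\varsigma_jX(x,s_t)>v_{ij}\Big\}.$$

By (17), $u(v_j-w_j(t))\ge\kappa i^2/3$ for $|t-i|\le1$. So, by (15) and (16), any one of the events $\mathcal C_{ij}$ forces $Z_n(t)\ge\kappa i^2/13-o_P(1)$ on that interval.

Use the scale invariance of $X$ to move $i$ to $0$, and apply Lemma 3(c) on $[-1,1]$ with $F(q)=1\wedge(\min q)^+$. This gives

$$P(\mathcal C_{ij})\ge c\,\ell^du^{d-1}\varphi(v_{ij})\ge c\,\pi_je^{\kappa i^2/5}, \tag{20}$$

where $c$ depends only on $K$. For fixed $i$ these events are independent. So none of them occurs with probability at most $\exp(-ce^{\kappa i^2/5})$. Sum over $|i|\ge M$. ∎

**Lemma 5.** *Almost surely $Z$ is continuous, tends to infinity as $|t|\to\infty$, and has a unique minimum point. For fixed $t$, the variables $Z(t)-\kappa t^2/2$ and $Z'(t)-\kappa t$ are independent, with distribution functions $\exp(-e^{-z})$ and $\Phi$. For $0<\kappa'<\kappa$ and large $M$,*

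$$P\big(Z(t)\le\kappa't^2/2\text{ for some }|t|\ge M\big)\le\exp(-e^{cM^2}). \tag{21}$$

*If $\kappa\le1$, the law of $W$ has no atoms.*

**Proof.** The map $(\zeta,N)\mapsto(\zeta+Nt_0-t_0^2/2,\ N-t_0)$ preserves the intensity. It shifts the parabolas $\zeta+Nt-t^2/2$ by $t_0$. This reduces the assertion about $Z(t)$ and $Z'(t)$ to $t=0$, where it is immediate.

The same map shows that the parabolas exceeding $-y$ throughout $[t_0-1,t_0+1]$ have total intensity $c_0e^y$, with $c_0>0$ independent of $t_0$. There is no such parabola with probability $\exp(-c_0e^y)$. Take $y=(\kappa-\kappa')t_0^2/4$ and sum over integers $t_0$ to obtain (21). On a compact interval only finitely many parabolas exceed a given level, so $Z$ is continuous and piecewise smooth.

If $\kappa>1$, then $Z$ is strictly convex. If $\kappa\le1$, a minimum can only occur where two parabolas cross, say at $t_{ik}=(\zeta_i-\zeta_k)/(N_k-N_i)$. The value there is $\zeta_i+N_it_{ik}+(\kappa-1)t_{ik}^2/2$, a nonconstant polynomial in $\zeta_k$. Of two distinct pairs, one contains an index absent from the other. By the multivariate Mecke formula, these values are almost surely distinct from each other and from any given number. ∎

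## 3 Proofs of Main Results

**Proof of Theorem 1.** Fix $M$ and let $|t|\le M$, $s=s_t$. By Lemma 3(a), whp $|X(x,s)|\le u+\varepsilon_n/2$ for all such $s$ and all $x\in[0,T]^d$. The contribution of the inactive cells to (15) is then at most

$$u\big[e^{-ds/2}(u+\varepsilon_n/2)+e^{ps}(b_n-u-\varepsilon_n)-b_n\big]+o(1)=-u\varepsilon_n/2+O(1). \tag{22}$$

In an active cell, deviations of sign $-\varsigma_j$ contribute at most $-cu^2$.

Fix a level $z$. By Lemma 3(a), applied to $\varsigma_jX$ and $v_j$, the mean number of high cubes meeting $\Delta_j\setminus\Delta'_j$ is $o(\pi_j)$. Put

$$Y_j(t)=\max_{x\in\Delta_j'}u\big(\varsigma_jX(x,s_t)-v_j\big).$$

From (15)–(17), uniformly on $[-M,M]$,

$$\big(Z_n(t)-\kappa t^2/2\big)\vee z=\max_jY_j(t)\vee z+o_P(1).$$

The processes $Y_j$ are independent, and each exceeds $z$ with probability $O(\pi_j)\to0$. Consider the finite measures

$$\sum_jP\big(Y_j\vee z\in\cdot\,,\ \max Y_j>z\big).$$

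By Lemma 2 and Lemma 3(c), they converge weakly to the corresponding intensity of the parabolas $\zeta+Nt-t^2/2$. Here we use (c) at level $z-1$ and approximate the indicator by continuous functionals; this is allowed because parabolas with maximum exactly $z$ form a null set.

Hence the truncated processes that exceed $z$ converge, as a finite point process, to the Poisson process with that intensity. Their maximum converges too. Letting $z\to-\infty$ gives $Z_n\Rightarrow Z$.

By Lemma 4, $t_n(h_n^*)$ is tight. The convergence to $(\tau,W)$ follows from the uniqueness in Lemma 5.

Now let $h$ be nonrandom. Along a subsequence on which $t_n(h)\to t$, the probability $P(S_n(h)\le z)$ tends to $\exp(-e^{-z+\kappa t^2/2})$. If $|t_n(h)|\to\infty$, it tends to zero by Lemma 4. This proves the equalities in (7). The inequality holds because $W\le\min(Z(0),Z(1))$ and $P(Z(1)\le z<Z(0))>0$. ∎

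**Proof of Theorem 2.** Let $\kappa\ge1$, so that $Z$ is convex. For $r\ge0$ and fixed $t$, almost surely,

$$e^{-rW}1\{\tau\le t\}=e^{-rZ(t)}1\{Z'(t)>0\}+r\int_{-\infty}^te^{-rZ(s)}Z'(s)^+\,ds .$$

Take expectations, using Lemma 5 and $E(N+a)^+=a\Phi(a)+\varphi(a)$:

$$\frac{E[e^{-rW};\tau\le t]}{\Gamma(1+r)}=e^{-r\kappa t^2/2}\Phi(\kappa t)+r\int_{-\infty}^te^{-r\kappa s^2/2}\big(\kappa s\,\Phi(\kappa s)+\varphi(\kappa s)\big)\,ds .$$

The right side vanishes at $-\infty$ and has derivative $(\kappa+r)e^{-r\kappa t^2/2}\varphi(\kappa t)$. Since $E(\mathcal E_1+\beta\mathcal E_2)^r=\Gamma(1+r)(1+r/\kappa)$, the pair on the right of (8) has the same transform. This proves (8). Together with Lemma 5, it also shows that $W$ has no atoms for any $\kappa$.

If $\kappa<1$, choose $\kappa'\in(\kappa^2,\kappa)$. By (21), as $M\to\infty$,

$$P(|\tau|\ge M)\le P(Z(0)>\kappa'M^2/2)+\exp(-e^{cM^2})=o\big(\Psi(\kappa M)\big).$$

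So $\kappa\tau$ is not standard normal. ∎

**Proof of Theorem 3.** Put $\gamma_*=1+p/d$. By Theorem 1, the left side of (10) is at most $P(W\le z)$.

*Step one: the double exponential law is attainable for all $\gamma>1$.* Take $g=n^{-1/(2p+d+1)}$ and

$$\hat G_0=g^{-p}\max_{I^d}\frac{|f_{n,g}-\tilde f_{n,g}|}{(\tilde f_{n,g}\vee n^{-1})^{1/2}} .$$

The bias of $\tilde f_{n,g}$ is $O(g^p\log^{-\gamma}(1/g))$. Together with (12) and (14), this gives $\hat G_0=G_0+o_P(u^{-2})$. Substitute $\hat G_0$ in the formula for $h_n$ and truncate to $H_n$. The resulting selector has $t_n(\hat h_n)\to0$ in probability, so $S_n(\hat h_n)\Rightarrow Z(0)$.

*Step two: the selector (9) for $\gamma>\gamma_*$.* Let $\varrho=g_n/h_n\asymp u^{2/d}\log u$. On the scale of $S_n$, the bias of $\tilde f_{n,g_n}$ is $O(u\lambda\varrho^pu^{-2\gamma})$. This tends to zero because $\gamma>\gamma_*$. By Lemma 1, uniformly in $x\in[0,T]^d$,

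$$\frac{u\sqrt{nh_n^d}}\sigma\cdot\frac{\tilde f_{n,g_n}-f}{\sqrt f}(h_nx)=\chi(x)+o_P(1),\qquad\chi(x)=\frac u{\sigma\varrho^{d/2}}B(J_{h_nx,\,g_n}).$$

For $|s|\le1$,

$$\operatorname{Var}\chi(x)+u\,|\operatorname{Cov}(\chi(x),X(x,s))|\le Cu^2\varrho^{-d}\le C(\log u)^{-d}. \tag{23}$$

By (13), $\max|\chi|=o_P(u\varepsilon_n)$, and the oscillation of $\chi$ over distances $O(1/u)$ is uniformly $o_P(1)$. So on each small cube we may replace $\chi$ by its value at the corner. Also $\tilde f_{n,g_n}/f=1+O_P(n^{-c})$ uniformly.

Define $\hat S_n$ from $\hat D_n$ as $S_n$ was defined from $D_n$. Uniformly on $H_n$,

$$\hat S_n+ub_n=\big(1+O_P(n^{-c})\big)\big(S_n+ub_n+o_P(u)\big).$$

So the first assertion of Lemma 4 holds for $\hat S_n$. For $|t|\le2\sqrt u$, formula (15) holds for $\hat S_n$ with $\chi(x)/u$ subtracted inside the modulus.

To obtain the second assertion of Lemma 4, strengthen $\mathcal C_{ij}$ by requiring $|\chi|\le1$ at the corner of every small cube meeting $\Delta'_j$ on which $\varsigma_jX(x,s_t)$ exceeds $v_{ij}$ for some $|t-i|\le1$. By (23) and Lemma 3(b), this removes probability $o(\ell^du^{d-1})\varphi(v_{ij})$, so (20) persists. The events remain independent in $j$, because $\varrho=o(\ell/\log\ell)$. Thus all of Lemma 4 holds for $\hat S_n$.

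Now fix $M,z,\varepsilon$. By (22), the inactive cells and the opposite signs remain negligible on $[-M,M]$. Sum Lemma 3(b) over the small cubes meeting active cells. It shows that whp $|\chi|\le2\varepsilon$ for every such cube with $Y^*_{\mathbf k}+|\chi|>z$. Since $z$ and $\varepsilon$ are arbitrary,

$$\sup_{|t_n(h)|\le M}|\hat S_n(h)-S_n(h)|\to0\quad\text{in probability}.$$

Both minimizers are tight on the scale $t_n$, and $Z$ has a unique minimum point. This proves both assertions about the selector (9), and the second line of (10).

*Step three: a prior for $\gamma=\gamma_*$.* Fix a selector $\hat h$, a level $z$, a small $\varepsilon>0$ and $f_0\in\mathcal F_{\gamma_*}$. In Steps three to five all normalizations are those of $f_0$.

By Theorem 1 and Lemma 4, there is a finite set $\mathcal T\subset\mathbb R$, depending only on $K,z,\varepsilon$, with the following property. If $\hat t$ is the point of $\mathcal T$ nearest to $t_n(\hat h_n)$, then under (11)

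$$\limsup_{n\to\infty}P\big(S_n(\hat h_n)\le z,\ Z_n(\hat t)>z+\varepsilon\big)\le\varepsilon . \tag{24}$$

We make three choices, none of which depends on $f_0$.

1. An integer $k\ge1/\varepsilon$ such that $\delta=ke^{-k/2}$ satisfies $|\mathcal T|\delta\le\varepsilon^2$.
2. A function $\psi\in C_c^\infty((0,1)^d)$ with $\int\psi=0$, equal to $1$ in a neighbourhood of a closed cube $I''$ of volume $1-\varepsilon$.
3. A number $a>0$, small enough for the two requirements in Step five.

We now use cells with $\ell^d\sim au^2$. Put $g=\ell h_n$, $c_j=h_nx_j$ and $\Delta_j''=x_j+\ell I''$. Let the $\theta_j$ be independent and uniform on $\{1,\dots,k\}$, and set

$$f_\theta=f_0+\sum_j\theta_j\eta_j,\qquad\eta_j(y)=\varsigma_j\frac{k\sigma\sqrt{f_0(c_j)}}{u\sqrt{nh_n^d}}\,\psi\Big(\frac{y-c_j}g\Big).$$

For large $n$ every $f_\theta$ is a density. By (3), the amplitude of $\eta_j$ has order $h_n^pu^{-2}\asymp g^pu^{-2\gamma_*}$. Therefore, for large $n$,

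$$\|D^\nu(f_\theta-f_0)\|_\infty\le C_1g^{p-|\nu|}\log^{-\gamma_*}(1/g),\qquad|\nu|\le p+1. \tag{25}$$

The constant $C_1$ depends on $f_0$ only through upper bounds for $\max_{I^d}f_0$ and $G_0$. In particular (11) holds for every sequence of values of $\theta$. So all earlier estimates hold uniformly in $\theta$.

In Steps four and five, $P$ includes averaging over $\theta$. The noise $B$ is constructed given $\theta$. Its conditional law is always the same, so it is independent of $\theta$.

*Step four: the data barely distinguish between the points of $\mathcal T$.* Let $\mathcal D=(n^*,y_1,\dots,y_{n^*})$. Whp $n^*\ge n$, and then $\hat t$ is a function of $\mathcal D$.

Let $\Pi_j$ be the restriction of $\Pi$ to $h_n\Delta_j$. The pairs $(\theta_j,\Pi_j)$ are independent. Given $\mathcal D$, the $\theta_j$ are independent, and the posterior law of $\theta_j$ depends only on $\Pi_j$.

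Let $f'_{n,h}(x)=(n'h^d)^{-1}\int K((x-y)/h)\,\Pi(dy)$. For $t\in\mathcal T$ and $h=h_ne^{s_t}$, let $A_j(t)$ be the event that both of the following hold:

(i) $\displaystyle\max_{x\in h_n\Delta''_j}u\Big(\varsigma_j\frac{\sqrt{nh_n^d}}{\sigma}\cdot\frac{f'_{n,h}(x)-f_\theta(x)}{\sqrt{f_\theta(x)}}-b_n\Big)>z+2\varepsilon$;

(ii) the true value of $\theta_j$ has posterior probability at most $e^{-k/2}$.

For large $n$ this event depends only on $(\theta_j,\Pi_j)$. Hence the variables $q_j=P(A_j(t)\mid\mathcal D)$ are independent. By (ii), $q_j\le ke^{-k/2}=\delta$. Put

$$\Xi(t)=P\big(\text{no }A_j(t)\text{ occurs}\mid\mathcal D\big)=\prod_j(1-q_j).$$

Bernoulli's inequality gives

$$E(1-q_j)^2\le1-(2-\delta)Eq_j\le(1-Eq_j)^{2-\delta}.$$

So $E\Xi^2\le(E\Xi)^{2-\delta}$. Since $x^{2-\delta}-x^2\le\delta$ on $[0,1]$, we get $\operatorname{Var}\Xi(t)\le\delta$.

By Lemma 1, whp the inequality $Z_n(t)\le z+\varepsilon$ excludes every $A_j(t)$, simultaneously for all $t\in\mathcal T$. Combining this with (24) and $|\mathcal T|\delta\le\varepsilon^2$,

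$$P\big(S_n(\hat h_n)\le z\big)\le E\max_{\mathcal T}\Xi(t)+\varepsilon+o(1)\le\max_{\mathcal T}E\,\Xi(t)+2\varepsilon+o(1). \tag{26}$$

*Step five: condition (ii) costs little.* The idea is that a high peak of the random error makes the data favour a value of $\theta_j$ larger than the true one. The log-likelihood ratio of $\theta_j+1$ to $\theta_j$ is

$$L_j=\int\log(1+\eta_j/f_\theta)\,d\Pi .$$

If $\theta_j<k$ and $L_j\ge k/2$, then (ii) holds.

Use $\log(1+x)\ge x-x^2$ for small $x$. Whp $\Pi(h_n\Delta_j)\le2nf_0(c_j)g^d$ for all $j$, so the quadratic term is at most $3k^2\sigma^2\|\psi\|_\infty^2a$. Since $\int\eta_j=0$, the linear term equals $\sqrt{n'}\,\alpha_n'(\eta_j/f_\theta)$. By Bernstein's inequality, replacing the denominator by $f_0(c_j)$ changes it by $O(g\log n)$, whp for all $j$. Lemma 1 now gives, whp for all $j$,

$$L_j\ge k\chi_j-3k^2\sigma^2\|\psi\|^2_\infty a-o(1),\qquad\chi_j=\varsigma_j\sigma u^{-1}\ell^{d/2}B(\psi_{c_j,g}).$$

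Our first requirement on $a$ is $3k^2\sigma^2\|\psi\|_\infty^2a<k/5$. Consider the events

$$\tilde A_j(t)=\Big\{\max_{x\in\Delta_j''}u\big(\varsigma_jX(x,s_t)-v_j\big)>z+3\varepsilon,\ \ \chi_j>\tfrac34,\ \ \theta_j<k\Big\}.$$

By Lemma 1, (14), (16), (17) and $\kappa t^2\ge0$, whp each $\tilde A_j(t)$ implies $A_j(t)$. The events $\tilde A_j(t)$ are independent in $j$.

We have $\operatorname{Var}\chi_j\to a\sigma^2\int\psi^2$. Moreover, $\psi=1$ near $I''$ and $\int K=1$. So for large $n$ and all $x$ within distance $1$ of $\Delta''_j$,

$$u\operatorname{Cov}\big(\chi_j,\varsigma_jX(x,0)\big)=1 .$$

Apply Lemma 3(c) to the first condition in $\tilde A_j(t)$, and Lemma 3(b) to each small cube meeting $\Delta_j''$. With $C$ depending only on $K,\mathcal T,z,\varepsilon,\psi$, we obtain

$$P(\tilde A_j(t))\ge\Big(1-\frac1k\Big)\pi_j\Big((1-\varepsilon)e^{-z-3\varepsilon}-C\sqrt a-o(1)\Big)\ge(1-3\varepsilon)e^{-z-3\varepsilon}\pi_j .$$

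The last inequality is our second requirement on $a$. As $\sum_j\pi_j\to1$,

$$E\,\Xi(t)\le\exp\big(-(1-3\varepsilon)e^{-z-3\varepsilon}\big)+o(1).$$

Put

$$R(z,\varepsilon)=\exp\big(-(1-3\varepsilon)e^{-z-3\varepsilon}\big)+3\varepsilon .$$

Let $r$ be the value of $D_n$ corresponding to $S_n=z$, and let $h'=h_n$. By (26) and (7), for every large $n$ there is a $\theta$ such that $f=f_\theta$ satisfies

$$P_f\big(D_n(\hat h_n)\le r\big)<R(z,\varepsilon),\qquad P_f\big(D_n(h')<r\big)>\exp(-e^{-z+\varepsilon}). \tag{27}$$

*Step six: a single density.* For fixed $n,r,h'$, the inequalities (27) survive all sufficiently small uniform changes of the density on $I^d$. Indeed, the law of the sample changes little in total variation, and $D_n(h)$ changes little uniformly in the sample and in $h\in H_n$.

Iterate Steps three to five, using the density $f^{(m-1)}$ already obtained in place of $f_0$. This yields $n_m,r_m,h'_m$ and a density $f^{(m)}$, whose new bumps have width $g^{(m)}$. Let $\omega(y)=\log^{-\gamma_*}(1/y)$. By (25), we can let $n_m$ grow so fast that the following hold.

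- The $f^{(m)}$ converge in $C^p(U)$ to a density $f$. They stay so close to $f_0$ that positivity and **G** are preserved and one constant $C_1$ serves for all $m$.
- The limit $f$ satisfies (27) with $(n_m,r_m,h'_m)$ for every $m$.
- At each step, $\omega(g^{(m)})$ is at least halved and $\omega(g^{(m)})/g^{(m)}$ is at least doubled.

By (25), for small $y$ the derivatives of order $p$ of $f-f_0$ have modulus of continuity at most

$$C\sum_m\omega(g^{(m)})\min\big(1,\,y/g^{(m)}\big)\le C'\omega(y).$$

Here we summed two geometric series and used that $\omega(y)/y$ is decreasing near zero. Hence $f\in\mathcal F_{\gamma_*}$.

Now normalize $S_n$ according to this fixed $f$. By (7),

$$\sup_hP_f\big(S_n(h)\le z-2\varepsilon\big)\to\exp(-e^{-z+2\varepsilon})<\exp(-e^{-z+\varepsilon}).$$

Compare this with the second inequality in (27). For large $m$, the value of $D_{n_m}$ corresponding to $S_{n_m}=z-2\varepsilon$ must be smaller than $r_m$. The first inequality in (27) then gives

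$$\liminf_{n\to\infty}P_f\big(S_n(\hat h_n)\le z-2\varepsilon\big)\le R(z,\varepsilon).$$

Replace $z$ by $z+2\varepsilon$, and note that $R(z+2\varepsilon,\varepsilon)\to\exp(-e^{-z})$ as $\varepsilon\to0$. Since $\mathcal F_{\gamma_*}\subset\mathcal F_\gamma$ for $\gamma\le\gamma_*$, this and Step one prove the first line of (10).

Finally, by Theorem 1, either of the two properties stated for the selector (9) implies $S_n(\hat h_n)\Rightarrow W$. For $\gamma\le\gamma_*$ this cannot hold on all of $\mathcal F_\gamma$, by (10) and the strict inequality in (7). ∎
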